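# The Memory–Bandwidth Trade-off of Network-wide Traffic Anomaly Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Backbone operators look for coordinated traffic anomalies by running Principal Component Analysis (PCA) on the last $n$ measurements of $m$ flows, although each local monitor sees only $w$ of the flows. Sketch-based detectors aim to reduce both the memory of a monitor and its traffic to the Network Operation Center (NOC). We determine how small the two can be together if the detector must agree with exact PCA on every clear-cut query. Let $r$ be the dimension of the normal subspace and let $v=\min(w,r)$. With $S$ bits of memory per monitor, the optimal number of bits per link and per window is
$$\tilde\Theta\!\left(\frac{v^2rn}{S+vr}\right)$$
if the NOC can talk back, and $\tilde\Theta(vn)$ if it cannot. These bounds are for worst-case traffic with $O(\log n)$-bit volumes, shared randomness and at least two monitors, with communication in answer to a query left uncharged. They assume $3\le r\le m/2$, $m\le n^{O(1)}$ and $S+vr\le vn/4000$. The lower bounds hold for arbitrarily large constant eigengaps and decision margins. The matching algorithm estimates the residual variance to a small relative error and, under an eigengap, approximates the anomaly distance.

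## 1 INTRODUCTION

A botnet or a routing fault can disturb many flows at once while leaving each of them unremarkable. The subspace method of Lakhina et al. [2] exposes such events. It learns a low-dimensional normal subspace from a window of recent traffic, and raises an alarm when a new observation is far from that subspace.

The measurements are scattered over the network, so the method has two obvious implementations. Monitors can forward everything to the NOC, which costs bandwidth. They can also keep the whole window until the NOC asks for it, which costs memory. The Advanced Sketch Method (ASM) of [1] tries to avoid both costs. Each monitor keeps random projections inside a variance histogram for each flow, uses $O(w\log^2 n)$ words, and reports only occasionally.

The error bounds proved in [1] are additive and grow with the total variance of the traffic. The alarm threshold is on the scale of the residual variance, which is tiny when the subspace model fits well. We ask what it costs to make the same decisions as exact PCA, using any algorithm.

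### 1.1 Our Contribution

Let $S$ be the memory of a monitor, $C$ the number of bits on its link per window, and $v=\min(w,r)$. We work in the worst-case model of Sec. 2, with $3\le r\le m/2$ and $S+vr\le vn/4000$.

1) Every detector that is correct on clear-cut queries satisfies $(S+vr)\,C=\Omega(v^2rn)$. This holds even if the NOC has unlimited memory and reads every monitor at query time (Theorem 1).
2) If messages go only from monitors to the NOC, as in [1], then $C=\Omega(vn)$. For $w\le r$, this is the cost of forwarding the raw measurements, up to a logarithmic factor (Theorem 1).
3) Both bounds are attained up to polylogarithmic factors. Our algorithm keeps random projections in histogram buckets, but the NOC chooses the bucket boundaries jointly for all flows (Theorems 2 and 3).

For fixed $w$ and $r$, the larger of memory and bandwidth is therefore $\tilde\Theta(\sqrt n)$ at best with feedback, and $\tilde\Theta(n)$ without it.

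### 1.2 Related work

The sliding window and the distributed input are each cheap on their own. Braverman et al. [3] obtain relative-error rank-$r$ approximation over a window from $\tilde O(r/\varepsilon^2)$ stored rows, when one machine sees all flows. For a fixed distributed matrix, Kannan et al. [4] and Boutsidis et al. [5] give nearly tight communication bounds that are only logarithmic in the number of observations. We show that the combination has a polynomial cost.

Huang et al. [6] reduce the communication of PCA detection with local filters. Sharan et al. [7] approximate anomaly scores additively and prove a space bound linear in the dimension. Distributed sliding-window matrix sketches such as [8] give each site whole observations and have additive error. Lower bounds for split features are known for one-shot covariance estimation; see [9].

Chan et al. [10] show that feedback gives little worst-case benefit for counting, frequent items and quantiles over distributed windows. For our problem its benefit is polynomial. Felber and Ostrovsky [11] bound the sum of space and communication for a distributed counter. We know of no earlier bound on the product of the two for distributed PCA.

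Our lower bound builds on augmented indexing [12], the Hellinger-distance method of Bar-Yossef et al. [13], and the conditioning of Braverman and Rao [14]. Chakrabarti et al. [15] prove related direct sums for augmented indexing. The new ingredient is a traffic pattern that fits $\Theta(r^2)$ indexing problems into rank $r$.

Our algorithm borrows ridge scores relative to newer rows from [3], and the martingale and determinant arguments from [16]. Random compression of flows appears in [7], [17]. Lemma 5 is the usual projection-cost argument [18].

Sec. 2 fixes the model. Sec. 3 proves the lower bounds and Sec. 4 gives the algorithm. Sec. 5 combines them and compares with [1], and Sec. 6 concludes.

## 2 PROBLEM DEFINITION

### 2.1 Background

There are $m/w\ge2$ monitors, each observing $w$ flows and linked only to the NOC. The observation in interval $t$ is $x_t\in\{0,\dots,n^8\}^m$. All parties share a clock and a read-only random string, and the traffic does not depend on that string.

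In each interval, every monitor takes its measurements and may send a message. The NOC may then send messages one at a time, and the addressee may answer each. A message is a nonempty bit string. It is charged its length plus a header of $\lceil\log_2n\rceil$ bits.

A *query* asks the NOC to test the newest observation $x$ against the preceding $n$ observations. Communication in answer to a query is free.

The *memory* $S$ bounds the number of bits that a monitor carries from one interval to the next. The *bandwidth* $C$ bounds the expected charge on any link during any $n$ consecutive intervals, on any traffic. An algorithm is *one-way* if the NOC sends nothing outside queries. The memory of the NOC is unrestricted.

### 2.2 Traffic Anomaly Definition

Let $\bar x$ be the mean of the window, and let $V=\sum_t(x_t-\bar x)(x_t-\bar x)^T$, with eigenvalues $\eta_1^2\ge\eta_2^2\ge\cdots$. Let $U$ hold the first $r$ eigenvectors, and put $P=UU^T$ and $\Lambda=\mathrm{diag}(\eta_1^2,\dots,\eta_r^2)$. For $y=x-\bar x$, define
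$$\tau=\tau(V)=\sum_{j>r}\eta_j^2,\qquad s=\sqrt{\tau/n},\qquad d=\|(I-P)y\|,\qquad \chi=n\|\Lambda^{-1/2}U^Ty\|^2 .$$
Here $d$ is the anomaly distance, and $s$ is its root mean square over the window. The quantity $\chi$ is Hotelling's statistic inside the normal subspace.

**Definition 1:** Fix an integer $K\ge2$. A query is *$K$-clear* if $\tau\ge1$, $\eta_r^2\ge K^2\tau$, $\chi\le8K^2$, and either $d\le s/K$ (*normal*) or $d\ge Ks$ (*anomalous*). A *$K$-detector* classifies each $K$-clear query correctly with probability at least $2/3$.

**Definition 2:** An algorithm is *$\varepsilon$-accurate* if, on each query with $\tau\ge1$, its outputs $\hat s,\hat d$ satisfy the following with probability at least $1-1/n$. First, $|\hat s-s|\le\varepsilon s$. Second, if
$$\eta_r^2\ge\max(2\eta_{r+1}^2,\ \tau/r),\tag{1}$$
then $|\hat d-d|\le\varepsilon\,(d+s\sqrt{1+\chi})$.

For $\varepsilon=1/(20K)$, comparing $\hat d$ with $\hat s$ turns an $\varepsilon$-accurate algorithm into a $K$-detector.

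### 2.3 Objective of this research

We seek the least $C$ for each $S$. We prove the lower bound for the weak requirement of Definition 1, and the upper bound for the strong requirement of Definition 2.

Throughout, $K$ is constant, $n$ is sufficiently large, $m\le n^{O(1)}$ and $3\le r\le\min(m/2,n)$. A tilde hides powers of $\log n$. Information is measured in bits, and $\pm E\preceq N$ means $-N\preceq E\preceq N$.

## 3 HARD TRAFFIC FOR LOCAL MONITORS

We build a random stream out of short blocks. If some monitors neither store a block nor communicate much during it, we alter that block so that they answer a later query wrongly. Since they cannot see the future, they must pay in every block.

### 3.1 Construction

#### 3.1.1 Flows and Parameters

Put $k=\lfloor r/3\rfloor$. Choose a *group* of $\kappa=\lceil2k/w\rceil\le5k/v$ monitors, whose total memory is $S'=\kappa S$. Among their flows, name $k$ *generators* and $k$ *pads*.

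Name $k$ *followers* outside the group. There is room for them: either $\kappa=1$ and $m-w\ge w\ge2k$, or $\kappa w<4k$ and $m\ge6k$. Add $r-3k$ idle flows to obtain $r$ *core* flows, and name two more flows $\alpha,\alpha'$. Set
$$L=\left\lfloor\frac{400S'}{k^2}\right\rfloor+1,\qquad R=1000k^3L,\qquad \gamma=\left\lfloor\frac{\sqrt n}{2K^2}\right\rfloor,\qquad A=4rRK^2\gamma .$$
Assume $S+vr\le vn/4000$. Then $2kL+2(r+1)\le n$, $R\le n^3$ and $2AR\le n^8$.

A *step* with row $\xi\in\mathbb Z^m$ consists of the two observations $AR\mathbf 1+\xi$ and $AR\mathbf 1-\xi$. Unspecified entries of a row are zero.

#### 3.1.2 Ordinary Blocks

A block has $k$ segments of $L$ steps. A *cell* is a pair $c=(j,i)\in[k]^2$, and cells are ordered lexicographically. For each cell, draw independent uniform $z_c\in\{\pm1\}^L$ and $b_c\in\{0,1\}$, and put $a_c=b_cz_c$. The rows are $A$ times the following values.

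- Generator $i$ takes the values $z_{(j,i)}$ in segment $j$.
- Pad $j$ is zero through segment $j$. Afterwards its values are independent and uniform in $\{0,\dots,R-1\}$.
- Follower $j$ is zero before segment $j$, and takes the values $\sum_ia_{(j,i)}$ in segment $j$. Afterwards it equals
$$\Big(\text{pad}_j+\sum_i b_{(j,i)}\,\text{generator}_i\Big)\bmod R.\tag{2}$$

The pads let follower $j$ keep obeying a linear relation without revealing later generator values. They also hide the coefficients $b_{(j,i)}$ from the group. The *ordinary stream* consists of independent ordinary blocks.

#### 3.1.3 Test Blocks

Choose a cell $c=(j,i)$ and a position $p\in[L]$ uniformly. A test block is drawn like an ordinary block, with two changes. We set $b_c=1$. We let $a_c$ agree with $z_c$ after position $p$ and have fresh uniform signs at positions $1,\dots,p$.

Let $f^*$ denote follower $j$. Let $\nu$ be the vector with entry $1$ at $f^*$, entry $-1$ at pad $j$, entry $-b_{(j,i')}$ at each generator $i'$, and zeros elsewhere. After the block we play $r+1$ *closing rows*:
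$$A(e_f-\nu_fe_{f^*})\ \text{ for each core flow } f\ne f^*,\qquad K\gamma\,e_\alpha,\qquad \gamma\,e_{\alpha'} .$$
The traffic then stays at $AR\mathbf 1$ until the window that begins at step $p$ of segment $j$ is full. Finally we query $x=AR\mathbf 1+e_\alpha$.

### 3.2 Detection Example

Take $k=1$, $L=4$, $p=2$ and $z_c=(+,-,-,+)$. If $a_c=(-,-,-,+)$, the follower equals the generator throughout the window. The core then uses $r-1$ principal components, flow $\alpha$ takes the last one, and the query is normal.

If $a_c=(-,+,-,+)$, the two flows differ in the oldest step of the window. The core now uses all $r$ components, and the same query is anomalous. The generator's monitor sees the same measurements in both cases.

### 3.3 Lower Bound Analysis

**Lemma 1:** With probability at least $0.999$, the query after a test block is $K$-clear, and it is normal exactly when $a_c(p)=z_c(p)$.

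*Proof:* Eq. (2) is used at most $k^2L$ times in the block. Each use wraps around with probability at most $k/R$. So with probability at least $0.999$ none does, and we assume this.

The window mean is $AR\mathbf 1$, so $y=e_\alpha$. Let $AM$ be the matrix of the window's rows, restricted to the core. Then
$$V=2A^2M^TM\oplus(2K^2\gamma^2)\oplus(2\gamma^2)\oplus0 .$$
The first row of $M$ has inner product $a_c(p)-z_c(p)$ with $\nu$. All other rows are orthogonal to $\nu$.

Suppose $a_c(p)=z_c(p)$. The closing rows contain an identity matrix of order $r-1$. Hence $M$ has exactly $r-1$ nonzero singular values, each at least $1$. It follows that $\tau=2\gamma^2$, $\eta_r^2=K^2\tau$, $d=0$ and $\chi=n/(2K^2\gamma^2)\le8K^2$.

Suppose $a_c(p)\ne z_c(p)$. Write a unit core vector as $u=u_{f^*}\nu+u'$, so that $u'_{f^*}=0$. The closing rows give $\|u'\|\le\|Mu\|$. The first row has norm at most $\sqrt rR$, so $2|u_{f^*}|\le(1+\sqrt rR)\|Mu\|$. Therefore
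$$1\le\sqrt r\,|u_{f^*}|+\|u'\|\le2rR\,\|Mu\| .$$
All $r$ core eigenvalues of $V$ are thus at least $8K^4\gamma^2$. It follows that $\tau=2(K^2+1)\gamma^2\le n/K^2$, $\eta_r^2\ge K^2\tau$, $\chi=0$ and $d=1\ge Ks$. □

Now fix an algorithm and a block position, with ordinary blocks before it. We use the following notation.

- $\rho$ is the random string together with all earlier traffic.
- $\mathcal A$ is the generator and pad values in the block.
- $\mathcal B$ is the follower values and all the strings $a_c$, which determine the bits $b_c$.
- $\Pi$ lists the messages on the group's links during the block, each with its interval, link and direction.
- $W$ is the group's memory at the end of the block.
- $H$ is the entropy of $\Pi$ when the block is ordinary.

Given $\rho$, the list $\Pi$ is the transcript of a deterministic two-party protocol with inputs $\mathcal A$ and $\mathcal B$. In particular, the input pairs producing any one transcript form a product set. The memory $W$ is a function of $(\rho,\mathcal A,\Pi)$.

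We use the Hellinger metric, $h(\mu,\mu')^2=1-\sum_\pi\sqrt{\mu(\pi)\mu'(\pi)}$, and these standard facts [13].

- Total variation distance is at most $\sqrt2\,h$, and $h^2$ is at most the Kullback–Leibler divergence.
- If $b$ is a uniform bit and $\Pi$ has law $\mu_b$ given $b$, then $h(\mu_0,\mu_1)^2\le I(\Pi;b)$.
- (Cut and paste.) The transcript laws of a private-coin protocol satisfy $h(\Pi_{x,y},\Pi_{x',y'})=h(\Pi_{x,y'},\Pi_{x',y})$.

**Lemma 2:** In a test block, any guess of $z_c(p)$ from $(\rho,c,p,\mathcal B,\Pi,W)$ is correct with probability at most
$$\frac12+\frac{10\sqrt H}{k}+\sqrt{\frac{H+S'}{k^2L}} .\tag{3}$$
For a one-way algorithm, the middle term can be omitted.

*Proof:* First, we isolate one cell. For a uniform cell $c=(j,i)$, let $\omega$ consist of $\rho$, $c$ and the following:

- the strings $z_{c'}$ for $c'>c$, and the strings $a_{c'}$ for $c'<c$;
- all pad values in segments after $j$;
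- all follower values given by (2) in segments up to $j$.

Put $z^-=(z_{c'})_{c'<c}$ and $b^+=(b_{c'})_{c'>c}$. In segments up to $j$, Eq. (2) applies only to followers $j'<j$, whose coefficients are determined by $\omega$. Solving (2) for the pads shows that $\mathcal A$ is a function of $(\omega,z_c,z^-)$. Likewise, $\mathcal B$ is a function of $(\omega,a_c,b^+)$. These functions are the same for both kinds of block.

A shift modulo $R$ preserves the uniform law. So, given $c$, the three variables $(z_c,a_c)$, $(\omega,z^-)$ and $b^+$ are independent, and only the first has a different law in a test block. Given $\omega$, we therefore have a protocol with inputs $z_c,a_c$ and private coins $z^-,b^+$. Write $\Pi_{z,a}$ for its transcript law on inputs $(z,a)$.

Second, we bound the information revealed in an ordinary block. There, $(\omega,a_c,b^+)$ and $(\rho,c,\mathcal B,(z_{c'})_{c'>c})$ determine each other. The same is true of $(\omega,z_c,z^-)$ and $(\rho,c,\mathcal A,(b_{c'})_{c'<c})$. By the independence above, adding $b^+$ or $z^-$ to the conditioning cannot decrease the quantities below. The chain rule over the $k^2$ cells then gives
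$$I(\Pi;b_c\mid\omega,z_c)\le\frac H{k^2},\qquad I(\Pi;z_c\mid\omega,a_c)\le\frac H{k^2},\qquad I(\Pi,W;z_c\mid\omega,a_c)\le\frac{H+S'}{k^2}.\tag{4}$$
Conditioning on the event $a_c=0$ at most doubles the last two bounds.

Third, we compare transcripts. Let $\bar\Pi$ be the average of $\Pi_{z,0}$ over uniform $z$. Put $h_1(z)=h(\Pi_{z,z},\Pi_{z,0})$ and $h_2(z)=h(\Pi_{z,0},\bar\Pi)$. Averaging over $\omega$ and uniform $z$, Eq. (4) gives $E\,h_1\le\sqrt H/k$ and $E\,h_2\le\sqrt{2H}/k$. For sign strings $z$ and $a$, cut and paste gives
$$h(\Pi_{z,a},\Pi_{a,0})=h(\Pi_{z,0},\Pi_{a,a})\le h_2(z)+h_2(a)+h_1(a).$$
Consequently $h(\Pi_{z,a},\Pi_{z,0})\le2h_2(z)+2h_2(a)+h_1(a)$. In a test block, each of $z_c$ and $a_c$ is uniform and independent of $\omega$. So the expected total variation distance between $\Pi_{z_c,a_c}$ and $\Pi_{z_c,0}$ is at most
$$\sqrt2\,(4\sqrt2+1)\sqrt H/k\le10\sqrt H/k.\tag{5}$$
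For a one-way algorithm this distance is zero.

Finally, we bound the guess. Given $\omega$, the inputs and $\Pi$, the coins $z^-$ and $b^+$ remain independent. The law of each depends only on $\omega$, $\Pi$ and its owner's input. The guesser can therefore resample $b^+$, and the guess becomes a randomized function of $(\omega,p,a_c,\Pi,W)$, extended arbitrarily to impossible arguments. For the same reason, the law of $W$ given $(\omega,z_c,\Pi)$ does not depend on the second input.

Hence generating $(\Pi,W)$ from the inputs $(z_c,0)$ changes the success probability by at most (5). In this new experiment, $a_c$ consists of the entries of $z_c$ after position $p$ and independent noise. By (4) and the chain rule over positions, the guesser's view has at most $2(H+S')/(k^2L)$ bits of information about the uniform sign $z_c(p)$. By Pinsker's inequality, $I$ bits give an advantage of at most $\sqrt{I\ln 2/2}$. This proves (3). □

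**Theorem 1:** Under the assumptions of Sec. 2, suppose $S+vr\le vn/4000$. Then every $K$-detector has
$$C=\Omega\!\left(\frac{v^2rn}{S+vr}\right),$$
and every one-way $K$-detector has $C=\Omega(vn)$. The same bounds hold for any algorithm that estimates $s$, or $d$, within a factor $\sqrt K$ on $K$-clear queries with probability $2/3$.

*Proof:* From $(\rho,c,p,\mathcal B,\Pi,W)$ one can recover the state of every party at the end of a test block. One can also generate all later traffic, and hence simulate the query. By Lemma 1, this guesses $z_c(p)$ with probability at least $0.666$. An estimate of $s$ or $d$ serves equally well. In the two cases of Lemma 1, the known values of $s$ differ by a factor greater than $K$, and $d$ is $0$ or $1$.

We have $S'\le k^2L/400$. If $H\le10^{-4}k^2$, then (3) is below $0.652$. Hence $H>10^{-4}k^2$. For a one-way algorithm, the same comparison gives $H>k^2L/100$.

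We next convert entropy into charge, allowing for information carried by timing. A message has at most $2n^2$ choices of interval, link and direction. So the sum of $2^{-3\cdot\text{charge}}$ is at most $1/n$ over single messages, and at most $(1-1/n)^{-1}$ over lists. Gibbs' inequality gives
$$H\le3\,E[\text{charge of }\Pi]+2/n .$$

Every block of the ordinary stream therefore has expected charge $\Omega(k^2)$ on the group's links. The first $n$ intervals contain at least $n/(4kL)$ blocks, so $\kappa C=\Omega(kn/L)$ and $C=\Omega(vn/L)$. The first bound follows because $L=O(1+S/(vr))$.

In the one-way case each block costs $\Omega(k^2L)$, which gives $C=\Omega(vn)$. □

## 4 JOINT HISTOGRAM METHOD (JHM)

In Sec. 3 the decisive step is invisible in each flow taken alone. JHM therefore buffers a short block, and lets the NOC locate the important rows before the block is discarded.

### 4.1 Algorithm

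Fix a sufficiently small constant $\varepsilon>0$. Put $\theta=\varepsilon^2/(c_1\log n)$ and $q=\lceil2r/\theta\rceil$. Here and below, $c_1$ and $c_2$ are large constants.

#### 4.1.1 Flow Compression

If $w\le q$, let $\Phi=I$. Otherwise let $\Phi$ be block diagonal, with one $q\times w$ block of independent uniform entries $\pm q^{-1/2}$ for each monitor. Each monitor computes its part of $\Phi x_t$. It works with integers and leaves the common scale factor to the NOC.

Put $u_t=(\Phi x_t,1)$ and $D=\mathrm{diag}(1,\dots,1,0)$. The last coordinate will supply the mean.

#### 4.1.2 Buffers and Probes

Monitors buffer $T$ consecutive compressed observations. Number these rows $1,\dots,T$ from newest to oldest. For a range $J$ of rows, let $G_J=\sum_{t\in J}u_tu_t^T$.

To *probe* $J$, the NOC names $J$ and an unused part of the shared string, which supplies signs $\sigma_t$. The monitors return their coordinates of $g=\sum_{t\in J}\sigma_tu_t$. Then $E\,gg^T=G_J$, and $gg^T=G_J$ exactly when $J$ is a single row.

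#### 4.1.3 Histogram Computation

When the buffer is full, the NOC makes one *run* for each $\lambda=2^i/n^2$ with $i\ge0$, up to a polynomial upper bound on $\mathrm{tr}\,G_{[1,T]}$. A run starts with $\hat G=0$ and visits $[1,T]$. A visit to $J$ works as follows.

- **Step 1:** If $J$ is a single row, accept it. If it is longer and contains row $1$, split it.
- **Step 2:** In all other cases, estimate $\ell=\mathrm{tr}((\hat G+\lambda D)^{-1}G_J)$ within a factor $2$. Accept $J$ if the estimate is at most $\theta/4$, and split it otherwise.
- **Step 3:** To accept, make a fresh probe $g$, store the *bucket* $(J,g)$, and add $gg^T$ to $\hat G$. To split, visit the newer half and then the older half.

The inverse in Step 2 exists once row $1$ is accepted. For a probe $g$, the number $g^T(\hat G+\lambda D)^{-1}g$ has mean $\ell$ and second moment at most $3\ell^2$. A median of means of $O(\log n)$ probes thus gives the estimate with failure probability at most $n^{-6}$.

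A run stops after at most $c_2r\theta^{-1}\log^2n$ visits. It *covers* $a$ if row $a$ lies in one of its buckets. In that case, $\hat G_a$ denotes the sum of $gg^T$ over its buckets contained in $[1,a]$. After all runs, the monitors empty their buffers.

#### 4.1.4 Threshold and Anomaly Distance Computation

At a query, the unfinished block is processed in the same way. Each block that meets the window contributes its newest $a$ rows, for some $a$. The NOC takes $\hat G_a$ from the run with the least $\lambda$ that covers $a$. It adds these matrices and writes the sum as
$$\begin{pmatrix}\hat V+\hat n\hat\mu\hat\mu^T&\hat n\hat\mu\\ \hat n\hat\mu^T&\hat n\end{pmatrix}.\tag{6}$$
Let $\hat U$ hold all eigenvectors of $\hat V$ except the first $r$. The outputs are
$$\hat s=\sqrt{\tau(\hat V)/n},\qquad \hat d=\|\hat U^T(\Phi x-\hat\mu)\| .$$

### 4.2 Detection Example

Let $\Phi=I$. Suppose flows $1$ and $2$ agree in rows $1,\dots,a-1$ and differ by $\delta$ in row $a$. Until row $a$ is accepted, the quadratic form of $\hat G+\lambda D$ at $e_1-e_2$ equals $2\lambda$. Every tested range containing row $a$ then has $\ell\ge\delta^2/(2\lambda)$. For $\lambda\le\delta^2$, such ranges are split until row $a$ stands alone, however large the variance of either flow is.

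### 4.3 Computation Complexity

**Theorem 2:** For constant $\varepsilon$ and every $S\le vn$, JHM can be implemented with memory $S$ and bandwidth $\tilde O(v^2rn/(S+vr))$. It also has a one-way implementation with no memory and bandwidth $\tilde O(vn)$. In both, a query uses $\tilde O(vr)$ bits per link.

*Proof:* A monitor has $\min(w,q)=O(v\log n)$ compressed flows with $O(\log n)$-bit values. Forwarding them all, and letting the NOC simulate the probes, gives the one-way implementation. This already meets the first bound when $S=O(vr\log^2n)$.

For larger $S$, take $T=\Theta(S/(v\log^2n))$. A block needs $O(\log n)$ runs, $O(r\log^3n)$ visits per run, and $O(\log n)$ probes per visit. This is $\tilde O(vr)$ bits per link. There are $O(n/T)$ blocks per window, and a query processes one more. □

### 4.4 Error Bound Analysis

We start with a variant of the matrix Bernstein inequality. Its proof uses Corollary 3.3 of [19]: for a fixed symmetric $M$ and a random symmetric $X$,
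$$E\,\mathrm{tr}\exp(M+X)\le\mathrm{tr}\exp(M+\log Ee^X).\tag{7}$$

**Lemma 3:** Let $g_1,g_2,\dots$ be a finite sequence in $\mathbb R^{m_0}$. Given the past, let $g_i$ be a sum of fixed vectors with independent uniform signs, with covariance $\Sigma_i$ satisfying $\mathrm{tr}\,\Sigma_i\le\theta$. If $\sum_i\Sigma_i\preceq I$ always holds, then
$$\Pr\Big[\Big\|\sum_i(g_ig_i^T-\Sigma_i)\Big\|>\varepsilon\Big]\le2m_0e^{-\varepsilon^2/(16\theta)} .$$
If $\sum_i\mathrm{tr}\,\Sigma_i\le1$ always holds, the same bound applies to $|\sum_i(\|g_i\|^2-\mathrm{tr}\,\Sigma_i)|$.

*Proof:* Condition on the past. Khintchine's inequality gives $E(x^Tg_i)^{2p}\le(2p-1)!!\,(x^T\Sigma_ix)^p$. Minkowski's inequality then gives $E\|g_i\|^{2p}\le(2p-1)!!\,(\mathrm{tr}\,\Sigma_i)^p$. By Hölder's inequality,
$$E(g_ig_i^T)^p\preceq(2p-1)!!\,\theta^{p-1}\Sigma_i\preceq p!\,(2\theta)^{p-1}\Sigma_i .$$
For $|t|\le1/(4\theta)$, summing the exponential series yields $\log Ee^{tg_ig_i^T}\preceq(t+4\theta t^2)\Sigma_i$. Repeated use of (7) gives
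$$E\,\mathrm{tr}\exp\Big(t\sum_i(g_ig_i^T-\Sigma_i)-4\theta t^2\sum_i\Sigma_i\Big)\le m_0 .$$
Apply Markov's inequality with $t=\pm\varepsilon/(8\theta)$. The second claim follows from the same argument for the scalars $\|g_i\|^2$. □

For one block, write $G_a=G_{[1,a]}$ and $N_a=G_a+\lambda D$. Let $V_a$ be the centered scatter matrix of its newest $a$ compressed observations.

**Lemma 4:** Fix $\Phi$, a block, a value $\lambda$, and a matrix $F$ with $\|FDF^T\|\le1$. With probability at least $1-n^{-3}$, every covered $a$ satisfies
$$\pm(\hat G_a-G_a)\preceq2\varepsilon N_a,\qquad |\mathrm{tr}\,F(\hat G_a-G_a)F^T|\le2\varepsilon\,(\mathrm{tr}\,FG_aF^T+\lambda),\tag{8}$$
and every $a$ with $\tau(V_a)\le r\lambda$ is covered.

*Proof:* We analyze the run without its limit on visits, since the actual run is a prefix of that one. Call $J$ *light for $a$* if $\mathrm{tr}(N_a^{-1}G_J)\le\theta$. Put $\beta_a=\mathrm{tr}\,FG_aF^T+\lambda$, so that $\beta_a\ge\|FN_aF^T\|$. A light range has $G_J\preceq\theta N_a$ and $\mathrm{tr}\,FG_JF^T\le\theta\beta_a$.

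For each $a$, consider the buckets inside $[1,a]$ that have several rows and are light for $a$. They are disjoint, and each is chosen before its stored probe is drawn. Apply Lemma 3 to their vectors $N_a^{-1/2}g$, and apply its scalar form to $Fg/\sqrt{\beta_a}$. With probability at least $1-n^{-3}$, all these deviations are at most $\varepsilon$ and all estimates in Step 2 succeed. Assume this event.

We claim that every bucket $J=(a',a'']$ with several rows is light for all $a\ge a'$. By induction, the claim holds for the earlier buckets, which tile $[1,a']$. Single rows are represented exactly, so at this visit
$$\tfrac12N_{a'}\preceq\hat G+\lambda D\preceq2N_{a'}.\tag{9}$$
Acceptance implies $\ell\le\theta/2$. Hence $\mathrm{tr}(N_a^{-1}G_J)\le2\ell\le\theta$, which proves the claim. The matrix $\hat G_a$ omits at most a part of one light bucket. Since $\theta\le\varepsilon$, Eq. (8) follows.

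It remains to count the visits made until $a$ is covered. At each of the $O(\log n)$ depths, at most two split ranges contain row $1$ or row $a$. The other split ranges at that depth are disjoint and lie in $[2,a]$. For such a range $(a',a'']$ we have $\ell>\theta/8$, so (9) gives
$$\det N_{a''}/\det N_{a'}\ge1+\mathrm{tr}(N_{a'}^{-1}G_{(a',a'']})\ge1+\theta/16 .$$
A Schur complement gives $\det N_a=a\det(V_a+\lambda I)$. If $\tau(V_a)\le r\lambda$, then
$$\ln\frac{\det N_a}{\det N_1}\le\ln a+r\ln\Big(1+\frac{\|V_a\|}\lambda\Big)+\frac{\tau(V_a)}\lambda=O(r\log n).$$
Each depth thus has $O(r\theta^{-1}\log n)$ splits, and $a$ is covered within the limit. □

**Lemma 5:** Let $V$ and $V+E$ be positive semidefinite, with $\tau$ and $P$ defined from $V$. Suppose $\pm E\preceq\delta(V+(\tau/r)I)$ and $|\mathrm{tr}(I-P)E|\le\delta\tau$, where $\delta\le1/5$. Then $|\tau(V+E)-\tau|\le5\delta\tau$.

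*Proof:* Let $Q$ be an orthogonal projector of rank $r$, and put $\tau_Q=\mathrm{tr}(I-Q)V\ge\tau$. Let $O$ project onto the sum of the ranges of $P$ and $Q$. Then
$$I-Q=(I-P)+(O-Q)-(O-P).$$
Both $O-Q$ and $O-P$ are projectors of rank at most $r$. They are dominated by $I-Q$ and $I-P$, respectively. Therefore
$$|\mathrm{tr}(I-Q)E|\le\delta\tau+\delta(\tau_Q+\tau)+2\delta\tau\le5\delta\tau_Q .$$
Minimizing $\mathrm{tr}(I-Q)(V+E)$ over $Q$ finishes the proof. □

Now fix a query with $\tau\ge1$. Put $V'=\Phi V\Phi^T$, $\tau'=\tau(V')$, $V_2=(I-P)V$ and $\Delta=\Phi^T\Phi-I$. Write $(I-P)y=d\,e$, where $e$ is a unit vector with $Pe=0$. Define
$$\Psi=\big[\,V^{1/2}(V+(\tau/r)I)^{-1/2},\ e\,\big].$$

**Lemma 6:** With probability at least $1-n^{-3}$, we have $\|\Psi^T\Delta\Psi\|\le2\varepsilon$ and $|\tau'-\tau|\le10\varepsilon\tau$.

*Proof:* Assume $\Phi\ne I$. The rows $\phi$ of $\Phi$ are independent, with $E\phi\phi^T\preceq I/q$ and $\sum_\phi E\phi\phi^T=I$. Also $\|\Psi\|^2\le2$ and $\|\Psi\|_F^2\le2r+1$. Lemma 3 for the vectors $\Psi^T\phi/\sqrt2$ gives the first claim.

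Its scalar form, for $V_2^{1/2}\phi/\sqrt\tau$, gives $|\mathrm{tr}\,\Delta V_2|\le\varepsilon\tau$. Apply Lemma 5 with $E=V^{1/2}\Delta V^{1/2}$. The matrix $V+E$ has the same nonzero eigenvalues as $V'$. □

**Theorem 3:** JHM is $O(\varepsilon)$-accurate, with an absolute implied constant.

*Proof:* Let $\mu=\Phi\bar x$, and let $P'$ project onto the first $r$ eigenvectors of $V'$. We use Lemma 6, and Lemma 4 with $F=(I-P')[\,I,\,-\mu\,]$ for every run of every block meeting the window. All their conclusions hold with probability at least $1-1/n$. In particular, $\tau'\ge1/2$.

First, we bound the error of $\hat s$. The value $\lambda$ selected for a block is at most $n^{-2}+2\tau(V_a)/r$. Also $\tau(V_a)\le\mathrm{tr}\,FG_aF^T$, and these traces add up to $\tau'$. So the selected values of $\lambda$ add up to at most $4\tau'/r$.

Sum (8) over the blocks, and change coordinates by $(x,1)\mapsto(x-\mu,1)$. This fixes $D$ and turns the exact Gram matrix into $\mathrm{diag}(V',n)$. In (6), it replaces $\hat\mu$ by $f=\hat\mu-\mu$. With $N=V'+(\tau'/r)I$, the blocks of the resulting matrix inequality give
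$$\hat n=(1\pm O(\varepsilon))n,\qquad \|N^{-1/2}f\|=O(\varepsilon/\sqrt n),\qquad \pm(\hat V-V')\preceq O(\varepsilon)N.\tag{10}$$
The trace inequality gives $|\mathrm{tr}(I-P')(\hat V+\hat nff^T-V')|=O(\varepsilon)\tau'$. By (10), $\hat n\|(I-P')f\|^2=O(\varepsilon^2)\tau'$. Lemmas 5 and 6 now yield $\tau(\hat V)=(1\pm O(\varepsilon))\tau$, as required.

Second, we assume (1) and compare the subspaces. Put $\zeta=\eta_{r+1}^2+\tau/r$, so that $\zeta\le2\min(\tau,\eta_r^2)$. Each of $U$, $e$ and $V_2^{1/2}/\sqrt\zeta$ equals $\Psi$ times a matrix of norm at most $\sqrt2$. By Lemma 6, the singular values of $[\Phi U,\Phi e]$ are $1\pm O(\varepsilon)$. Writing $V_2'=\Phi V_2\Phi^T$, we also get
$$\|V_2'\|\le\eta_{r+1}^2+O(\varepsilon)\zeta,\qquad \|V_2^{1/2}\Phi^T\Phi U\|=O(\varepsilon)\sqrt\zeta.\tag{11}$$

Let $B=\Phi U\Lambda^{1/2}$, so that $V'=BB^T+V_2'$, and let
$$B^*=B(B^TB)^{-1}=\Phi U\,(U^T\Phi^T\Phi U)^{-1}\Lambda^{-1/2}.$$
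Then $B^TB^*=I$ and $\|B^*\|^2=\|(B^TB)^{-1}\|\le(1+O(\varepsilon))/\eta_r^2$. By (11), $\|V_2'B^*\|=O(\varepsilon)\sqrt\zeta$ and $\|N^{1/2}B^*\|=O(1)$.

Let $\hat\Lambda=\hat U^T\hat V\hat U$. It is positive semidefinite, since $\hat V$ is a Schur complement of (6). As $BB^T$ has rank $r$, Eqs. (10) and (11) give
$$\|\hat\Lambda\|\le\eta_{r+1}^2+O(\varepsilon)\zeta\le(\tfrac12+O(\varepsilon))\eta_r^2 .$$
Since $N\preceq2(\hat V+(\tau'/r)I)$, we also have $\|N^{1/2}\hat U\|=O(\sqrt\zeta)$.

Put $X=\hat U^TB$, and expand $\hat U^T\hat VB^*$ in two ways:
$$\hat\Lambda X(B^TB)^{-1}=X+\hat U^TV_2'B^*+\hat U^T(\hat V-V')B^* .$$
The left side has norm at most $\frac34\|X\|$. The last two terms have norm $O(\varepsilon)\sqrt\zeta$. Hence $\|X\|=O(\varepsilon)\sqrt\zeta$.

Finally, we bound the error of $\hat d$. We have
$$\hat U^T(\Phi x-\hat\mu)=d\,\hat U^T\Phi e+X\Lambda^{-1/2}U^Ty-\hat U^Tf .$$
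The second term has norm $O(\varepsilon)s\sqrt\chi$. The third has norm $O(\varepsilon)s$, by (10).

For the first term, note that $\|\hat U^T\Phi U\|\le\|X\|/\eta_r=O(\varepsilon)$. The range of $\Phi U$ and the orthogonal complement of the range of $\hat U$ both have dimension $r$. Their projectors therefore differ by $O(\varepsilon)$. The vector $\Phi e$ has length $1\pm O(\varepsilon)$, and its projection on the range of $\Phi U$ has length $O(\varepsilon)$. Thus $\|\hat U^T\Phi e\|=1\pm O(\varepsilon)$, and
$$|\hat d-d|=O(\varepsilon)\,(d+s\sqrt{1+\chi}).\qquad\square$$

## 5 DISCUSSIONS

Theorems 1–3 together settle the trade-off.

**Corollary 1:** Under the assumptions of Sec. 2, and for $S+vr\le vn/4000$, the least bandwidth of a $K$-detector is $\tilde\Theta(v^2rn/(S+vr))$. For one-way $K$-detectors it is $\tilde\Theta(vn)$.

Up to logarithmic factors, memory below $vr$ saves no bandwidth. Above $vr$, bandwidth falls in inverse proportion to memory, but only with feedback. The two costs meet at $v\sqrt{rn}$. At memory $\tilde O(vn)$, a monitor can hold its compressed window and stay silent until a query.

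For fixed $w$, $r$ and accuracy, ASM uses polylogarithmic memory and is one-way. If it reports once every $\omega(\log^2n)$ intervals, its bandwidth is $o(n)$. By Theorem 1, no algorithm with these resources is a $K$-detector. This does not contradict the additive bounds of [1]. It shows that they cannot be made multiplicative at the cost of ASM.

The lower bound also applies to the $Q$-statistic threshold [20] used in [1], [2]. The windows of Lemma 1 have at most two nonzero residual eigenvalues, so the exponent parameter $h_0$ of that statistic lies in $[1/4,1/3]$. For a fixed quantile constant $c_\varrho\ge0$, the threshold is then positive and at most $2(1+c_\varrho)^2s$. For large $K$, it gives exactly the labels of Lemma 1.

Our results have three limits. JHM estimates the scale $s$, and we do not claim that it reproduces the higher moments in the $Q$-statistic. It relies on a shared random string that is not counted as memory. Finally, the hard traffic is a worst case, with a residual that is a very small share of the total variance. It does not conflict with the accuracy that [1] reports on the Abilene traces.

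## 6 CONCLUSION AND FUTURE WORK

We have determined, up to logarithmic factors and in the range of Corollary 1, how monitor memory trades against bandwidth in PCA-based detection over a sliding window. In the worst case the two cannot both be polylogarithmic, and feedback from the NOC reduces the cost polynomially. Open questions include the exact logarithmic factors, the optimal dependence on $\varepsilon$, and the trade-off for stationary traffic.
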